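# Hybrid Stochastic-Deterministic Minibatch Proximal Gradient: Linear Convergence from One Descent Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Zhou and Yuan (2020) gives an explicit linear rate for their HSDMPG algorithm on quadratic losses. We prove it, with the same rate and no larger a constant, from one descent inequality and one scalar induction. The proof uses no matrix concentration, eigendecomposition or first-moment estimate. It also works under a weaker variance condition that every data set satisfies with some constant, provided the initial minibatch is representative. The published statement contains a misprint in the minibatch size. We prove the version that the original proof and corollaries use, and obtain the best possible exponent for the misprinted schedule. The same inequality gives the rate for generic strongly convex losses.

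**Table 1.** Ingredients of the two proofs of the main theorem.

| | Zhou and Yuan (2020) | This paper |
|---|---|---|
| Quantity tracked | Error vector and its first two moments | Expected objective gap |
| Inductions | Two, the first feeding the second | One |
| Cross terms | Three, estimated separately | One use of $\frac12(a+b)^2\le a^2+b^2$ |
| Contraction | Spectral bounds on a product of matrices | A quadratic model evaluated at one point |
| Probability | Variance of a sample mean, symmetrization, matrix Khintchine inequality | Variance of a sample mean |

## 1. Introduction

The problem studied here is regularized empirical risk minimization with a linear model:

$$
\min_{\theta\in\mathbb R^d}F(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta),\qquad 
\ell_i(\theta)=\ell(\theta^\top x_i,y_i)+\frac\mu2\|\theta\|^2. \tag{1}
$$

Here $\mu>0$, $\|x_i\|\le r$, and $\ell$ is convex and $L$-smooth in its first argument. The hybrid stochastic-deterministic minibatch proximal gradient (HSDMPG) method takes its curvature from one fixed minibatch and its gradients from fresh minibatches of growing size. From its linear rate, Zhou and Yuan (2020) deduce that about $n^{0.875}$ gradient evaluations suffice for accuracy $1/\sqrt n$.

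**Motivation.** The original proof follows the error vector through a matrix recursion. Squaring the recursion creates a cross term with the error of the inner solver, and controlling this term takes a separate induction on first moments. The proof also applies a lemma that needs an accurate sampled Hessian, having established accuracy only in expectation. We look for an argument that avoids the first complication and settles the second.

**Overview of our contribution.** We regard each iterate as an approximate minimizer of a quadratic upper bound on $F$. The gradient of this upper bound at the iterate is exactly the solver error plus the sampling error. Both errors therefore enter additively and never multiply the distance to the optimum.

- Theorem 1 contains the main theorem of Zhou and Yuan, with its misprint corrected. The entire proof is Appendix B.1 together with the two short lemmas proved in Appendix D. It relies on no cited result.
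- The original variance assumption forces all component Hessians to coincide. The same proof, with the same constants, covers data with unequal Hessians.
- Two one-dimensional examples show that the misprint must be corrected, and that the extension to unequal Hessians needs a condition on the initial minibatch.

We also rederive the complexity corollaries and the result for generic losses.

## 2. Related Work

**Gradient methods with errors.** The closest earlier argument is that of Friedlander and Schmidt (2012). Our Lemma 1 is their Lemma 2.1 in a weighted norm, an extension that they point out. Their theorem for geometrically decaying errors leaves its constants unspecified. Bollapragada, Byrd and Nocedal (2016, Theorem 2.1) use an induction of the same type as ours for a damped subsampled Newton method with exact solves. Our proof of Lemma 1 is the standard comparison along a segment, which Zhou and Yuan themselves use for the outer loop of their method for generic losses. None of these tools is new. Our observation is that they also give the main theorem, with its exact constants.

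**Statistical preconditioning.** The HSDMPG subproblem descends from DANE (Shamir, Srebro and Zhang, 2014) and its single-preconditioner variant (Yuan and Li, 2019). The matrix comparison (8) below is standard in this literature; see Hendrikx et al. (2020, Eq. (14)), who credit Zhang and Xiao. The journal paper of Zhou, Yuan, Lin and Hoi (2021) announces sharper complexity bounds for HSDMPG. Those bounds are outside our scope, and we have not examined their proofs.

**Variance and concentration.** Uniform variance bounds are known to fail for typical least squares problems (see Patel, Zhang and Tian, 2021). The usual remedies are a growth condition (Friedlander and Schmidt, 2012) or a bound at the optimum (see Dragomir, Even and Hendrikx, 2021). Proposition 1(i) is a routine estimate of this kind. Proposition 1(ii) adapts the Hilbert–Schmidt argument of Shawe-Taylor and Cristianini (2003) to sampling without replacement.

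## 3. HSDMPG as an Inexact Descent Method

Let $\theta^*$ minimize $F$, and write

$$
\Delta(\theta)=F(\theta)-F(\theta^*),\qquad \|v\|_A^2=v^\top Av,\qquad R=Lr^2,\qquad \kappa=R/\mu .
$$

For $B\subseteq\{1,\dots,n\}$, let $F_B=|B|^{-1}\sum_{i\in B}\ell_i$. A minibatch is a uniformly random subset of the prescribed size, drawn independently of the past. The symbol $\wedge$ denotes a minimum.

### 3.1 Quadratic loss

#### 3.1.1 Algorithm

**Algorithm 1** (Zhou and Yuan, 2020). Choose $\theta_0$ and $\gamma>0$, and draw a minibatch $S$ of size $s$. For $t=1,2,\dots$:

- **(S1)** Draw a minibatch $S_t$ and form
$$
P_{t-1}(\theta)=F_S(\theta)+\langle\nabla F_{S_t}(\theta_{t-1})-\nabla F_S(\theta_{t-1}),\theta\rangle+\frac\gamma2\|\theta-\theta_{t-1}\|^2 .
$$
- **(S2)** Find $\theta_t$ with $\|\nabla P_{t-1}(\theta_t)\|\le\varepsilon_t$.

#### 3.1.2 Convergence and complexity analysis

For a quadratic loss, $F$ and $F_S$ have constant Hessians $H$ and $H_S$. Define

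$$
V(\theta)=\frac1n\sum_{i=1}^n\|\nabla\ell_i(\theta)-\nabla F(\theta)\|_{H^{-1}}^2,\qquad
\rho=\frac{\mu}{\mu+2\gamma},\qquad
\gamma_0=\frac{(\sqrt{\log d}+\sqrt2)R}{\sqrt s}.
$$

**Theorem 1.** *Let the loss be quadratic. Take $\gamma,\nu>0$, $0<\alpha\le\rho$ and $\zeta\ge\max\{\Delta(\theta_0),3/4\}$, and run Algorithm 1 with*

$$
\varepsilon_t=\frac{\rho\sqrt\mu}{4}e^{-\rho(t-1)/2},\qquad 
|S_t|=\Big\lceil\frac{16\nu^2}{\rho^2}e^{\alpha t}\Big\rceil\wedge n. \tag{2}
$$

*Suppose that one of the following holds:*

*(a) $V(\theta)\le\nu^2$ for all $\theta$;*

*(b) $V(\theta)\le\nu^2(1+\Delta(\theta)/\zeta)$ for all $\theta$, and $S$ is fixed with $\|H_S-H\|\le\gamma$.*

*Then, for every $t\ge0$,*

$$
\mathbb E\Delta(\theta_t)=\tfrac12\mathbb E\|\theta_t-\theta^*\|_H^2\le\zeta e^{-\alpha t}. \tag{3}
$$

*In case (a) the expectation is over all the randomness, including $S$.*

The proof is in Appendix B.1. The theorem of Zhou and Yuan is case (a) with

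$$
\gamma=\gamma_0,\qquad\alpha=\rho,\qquad
\zeta=\tfrac12\big(\|\theta_0-\theta^*\|_H+\tfrac12\big)^2+\tfrac58\ \ge\ \Delta(\theta_0)+\tfrac34 .
$$

Their statement prints $e^{\rho t/2}$ in $|S_t|$. Their Lemma 1 and their proofs of Theorem 1 and Corollary 1 all use $e^{\rho t}$. With the printed schedule, Theorem 1 gives $\zeta e^{-\rho t/2}$, and Section 4.1 shows that this exponent cannot be improved.

Assumption (a) is very restrictive, since it forces $\nabla^2\ell_i=H$ for every $i$. The next result, proved in Appendix B.2, shows that (b) is available for every data set. It is not used in the proof of Theorem 1.

**Proposition 1.** *For every quadratic instance of (1):*

*(i) $V(\theta)\le2V(\theta^*)+4\kappa\Delta(\theta)$ for all $\theta$;*

*(ii) $\Pr\big(\|H_S-H\|>(1+u)R/\sqrt s\big)\le e^{-u^2}$ for all $u\ge0$.*

Thus $\nu^2=\max\{2V(\theta^*),4\kappa\zeta\}$ is always admissible in (b). For $\gamma=\gamma_0$, the condition on $S$ fails with probability less than $1/d$.

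We measure cost in incremental first-order oracle (IFO) calls, each of which evaluates one $\ell_i$ and its gradient.

**Corollary 1.** *In Theorem 1 let $\alpha=\rho$ and $\gamma\ge R/\sqrt s$. Perform (S2) by SVRG started at $\theta_{t-1}$, and put $\Lambda=\log(2\zeta(1+\kappa)/\rho)$. For $0<\epsilon\le\zeta/2$, the expected IFO cost of reaching $\mathbb E\Delta(\theta_T)\le\epsilon$ is*

$$
O\left(\frac{s\Lambda}{\rho}\log\frac\zeta\epsilon+\Big(\frac{\zeta\nu^2}{\rho^3\epsilon}\wedge\frac n\rho\log\frac\zeta\epsilon\Big)\right). \tag{4}
$$

See Appendix B.3. For $\gamma=\gamma_0$ and $d\ge2$, we have $1/\rho=O(1+\kappa\sqrt{\log(d)/s})$. Then (4) is Corollary 1 of Zhou and Yuan, under the conventions implicit in its proof: $r$ and $\zeta$ are constants, $\mu=O(\gamma)$, and $\Lambda=O(\log(1/\epsilon))$.

**Corollary 2.** *In Corollary 1 let $R,\zeta,\nu$ be fixed, $d\ge2$, $\gamma=\gamma_0$ and $\mu=\Theta(n^{-1/2})$. Let $s\le n$ be of order $\nu n^{0.75}\log^{0.5}(d)/\log n$. Then accuracy $n^{-1/2}$ has expected IFO cost*

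$$
O\big(\nu^{0.5}n^{0.875}\log^{0.75}(d)\log^{1.5}(n)\big). \tag{5}
$$

The calculation is in Appendix B.4.

### 3.2 Generic convex loss

Now let $\ell$ be $L$-smooth and $\sigma$-strongly convex in its first argument. Put $q=\sigma/L$ and $\bar H=\frac Ln\sum_ix_ix_i^\top+\mu I$. The second algorithm of Zhou and Yuan applies Algorithm 1, started at $\theta_{t-1}$, to the model

$$
Q_{t-1}(\theta)=F(\theta_{t-1})+\langle\nabla F(\theta_{t-1}),\theta-\theta_{t-1}\rangle+\tfrac12\|\theta-\theta_{t-1}\|_{\bar H}^2 .
$$

This model is a quadratic instance of (1), with component Hessians $Lx_ix_i^\top+\mu I$.

**Theorem 2.** *Let $C=1+\Delta(\theta_0)$ and $\varepsilon_t'=\frac q2e^{-qt/2}$.*

*(i) If $Q_{t-1}(\theta_t)-\min Q_{t-1}\le\varepsilon'_t$ for all $t$, then $\Delta(\theta_t)\le Ce^{-qt/2}$. If the hypothesis holds in expectation, so does the conclusion.*

*(ii) Suppose that every model satisfies (a), or that every model satisfies (b), with $\zeta=C$ and common $\nu,\gamma,S$. Solve the models as in Corollary 1. For $0<\epsilon\le1/2$ and $\xi=\log(C/(q\epsilon))$, the expected IFO cost of reaching $\mathbb E\Delta(\theta_T)\le\epsilon$ is*

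$$
O\left(\frac{s\Lambda\xi^2}{q\rho}+\Big(\frac{C^2\nu^2}{q^2\rho^3\epsilon}\wedge\frac{n\xi^2}{q\rho}\Big)\right). \tag{6}
$$

See Appendix C.1. Part (i) is exactly the rate in Theorem 2 of Zhou and Yuan. Part (ii) matches their complexity for fixed $q$, under the conventions above.

The powers of $q$ differ. In the term containing $n$, we have $q^{-1}$ in place of their $q^{-3}$. In the term containing $1/\epsilon$, we have $q^{-2}$ and do not recover their $q^{-1}$. Their derivation of that term replaces a geometric sum of ratio $1+\Theta(q)$ by a single term, which drops a factor of order $1/q$.

**Corollary 3.** *In Theorem 2(ii) let $q,C,R,\nu$ be fixed, and take $d,\gamma,\mu$ as in Corollary 2. Let $s\le n$ be of order $\nu n^{0.75}\log^{0.5}(d)/\log^{1.5}n$. Then accuracy $n^{-1/2}$ has expected IFO cost $O(\nu^{0.5}n^{0.875}\log^{0.75}(d)\log^{2.25}(n))$.*

The calculation is in Appendix C.2.

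## 4. Examples

Both examples have $d=1$, $\ell(u,y)=\frac12(u-y)^2$, $L=r=1$ and $\gamma=\gamma_0=\sqrt{2/s}$. The subproblems are solved exactly, so

$$
\theta_t=\theta_{t-1}-\frac{\nabla F_{S_t}(\theta_{t-1})}{H_S+\gamma}.
$$

### 4.1 The exponent in the minibatch size

Take $\mu=1$, $s=2$, $\theta_0=0$ and all $x_i=1$. Let half of the labels be $1$ and half be $-1$. Then $\gamma=1$, $\rho=1/3$, $H_S=H=2$ and $\Delta(\theta)=\theta^2$. Assumption (a) holds with $\nu^2=1/2$.

The iteration is $\theta_t=(\theta_{t-1}+\bar y_t)/3$, where $\bar y_t$ is the mean label in $S_t$. This mean is centered and independent of $\theta_{t-1}$. By (2), $b=|S_t|\le73e^{\alpha t}$. Hence, whenever $n\ge146e^{\alpha t}$,

$$
\mathbb E\Delta(\theta_t)\ge\frac{\mathbb E\bar y_t^2}{9}=\frac{n-b}{9b(n-1)}\ge\frac{e^{-\alpha t}}{1314}.
$$

So no bound that is uniform in $n$ has a better exponent than (3). For the misprinted value $\alpha=\rho/2$, the bound $\frac34e^{-\rho t}$ fails at $t=42$ and $n=200000$.

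### 4.2 The condition on the initial minibatch

Take $n=16000$, $s=800$, $\mu=1/20$, $\theta_0=1$ and all $y_i=0$. Let $800$ of the $x_i$ equal $1$, and let the others equal $0$. Then $\gamma=1/20$, $\rho=1/3$, $H=1/10$, $\Delta(\theta)=\theta^2/20$ and $V(\theta)=19\theta^2/40$.

With $\nu=11$ and $\zeta=1$, the variance condition in (b) holds, and (2) gives $|S_t|=n$. Since $H_S+\gamma\ge H$ for every $S$, all iterates lie in $[0,1]$, where $V\le\nu^2$.

With positive probability, $S$ consists of the $800$ nonzero points. In that event $\theta_t=(10/11)^t$. Since $(10/11)^2>e^{-1/3}$, the average of $\Delta(\theta_t)$ over $S$ is not $O(e^{-\rho t})$. The condition on $S$ in (b) therefore cannot be dropped, even if $V\le\nu^2$ along every trajectory.

## 5. Conclusions

HSDMPG is an inexact descent method in the norm defined by $H_S+\gamma I$. Each step multiplies the objective gap by at most $1-\rho$. Under the schedule (2), the errors add at most $\rho^2/4$ times the current bound in expectation. The main theorem thus reduces to the inequality $1-\rho+\rho^2/4\le e^{-\rho}$.

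---

# Supplementary Material

Appendix A states two elementary lemmas, which are proved in Appendix D. Appendices B and C treat quadratic and generic losses, respectively.

## A. Auxiliary Lemmas

**Lemma 1** (descent with error). *Let $F$ be differentiable with minimizer $\theta^*$. Fix a point $\theta$, a matrix $M\succ0$ and a number $\rho\in(0,1]$. Suppose that, for all $u$,*

$$
\tfrac\rho2\|u-\theta\|_M^2\le F(u)-F(\theta)-\langle\nabla F(\theta),u-\theta\rangle\le\tfrac12\|u-\theta\|_M^2. \tag{7}
$$

*Put $Q(u)=F(\theta)+\langle\nabla F(\theta),u-\theta\rangle+\frac12\|u-\theta\|_M^2$. Then, for all $u$,*

$$
\Delta(u)-(1-\rho)\Delta(\theta)\le Q(u)-\min Q=\tfrac12\|\nabla Q(u)\|_{M^{-1}}^2 .
$$

**Lemma 2** (variance of a sample mean). *Let $z_1,\dots,z_n$ lie in a real inner product space and sum to zero. For a uniformly random subset $B$ of size $b$,*

$$
\mathbb E\Big\|\frac1b\sum_{i\in B}z_i\Big\|^2\le\frac{\mathbf 1\{b<n\}}{b}\cdot\frac1n\sum_{i=1}^n\|z_i\|^2 .
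$$

## B. Proofs for Section 3.1

### B.1 Proof of Theorem 1

**Step 1. Compare the Hessians.** Under (a), each affine map $\nabla\ell_i-\nabla F$ is bounded and hence constant. So $H_S=H$, and (b) holds for every $S$. It therefore suffices to prove (3) under (b); case (a) follows by averaging over $S$.

Put $M=H_S+\gamma I$. From $\|H_S-H\|\le\gamma$ and $\mu I\preceq H$ we get

$$
H\preceq M\preceq H+2\gamma I\preceq H/\rho. \tag{8}
$$

This gives (7), and also $M^{-1}\preceq H^{-1}\preceq I/\mu$.

**Step 2. Bound one iteration.** Let $w_t=\nabla F(\theta_{t-1})-\nabla F_{S_t}(\theta_{t-1})$, and let $Q$ be the model of Lemma 1 at $\theta_{t-1}$. Both $Q$ and $P_{t-1}$ have Hessian $M$, and their gradients at $\theta_{t-1}$ differ by $w_t$. Hence $\nabla Q(\theta_t)=\nabla P_{t-1}(\theta_t)+w_t$. By Lemma 1 and $\frac12\|a+b\|^2\le\|a\|^2+\|b\|^2$,

$$
\Delta(\theta_t)\le(1-\rho)\Delta(\theta_{t-1})+\varepsilon_t^2/\mu+\|w_t\|_{H^{-1}}^2. \tag{9}
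$$

**Step 3. Induct.** The equality in (3) holds because $F$ is quadratic, and the inequality holds at $t=0$. Assume it at $t-1$. Then $\mathbb EV(\theta_{t-1})\le2\nu^2$ by (b). Lemma 2, applied conditionally on $\theta_{t-1}$, and (2) give

$$
\mathbb E\|w_t\|_{H^{-1}}^2\le\frac{\rho^2}{8}e^{-\alpha(t-1)},\qquad
\frac{\varepsilon_t^2}{\mu}\le\frac{\rho^2}{16}e^{-\alpha(t-1)}. \tag{10}
$$

Since $\frac18+\frac1{16}\le\frac\zeta4$, taking expectations in (9) yields

$$
\mathbb E\Delta(\theta_t)\le\Big(1-\rho+\frac{\rho^2}4\Big)\zeta e^{-\alpha(t-1)}\le\zeta e^{-\alpha t}.
$$

The last step uses $(1-\rho/2)^2\le e^{-\rho}\le e^{-\alpha}$. ∎

### B.2 Proof of Proposition 1

Write $A_i=\nabla^2\ell_i-\mu I=a_ix_ix_i^\top$ with $0\le a_i\le L$, and let $\bar A$ be the mean of the $A_i$.

**(i)** With $v=\theta-\theta^*$, we have $\nabla\ell_i(\theta)-\nabla F(\theta)=\nabla\ell_i(\theta^*)+(A_i-\bar A)v$. A variance is at most the corresponding second moment, and $A_i^2\preceq RA_i$. Therefore

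$$
V(\theta)\le2V(\theta^*)+\frac2{\mu n}\sum_i\|A_iv\|^2\le2V(\theta^*)+2\kappa\|v\|_H^2=2V(\theta^*)+4\kappa\Delta(\theta).
$$

**(ii)** Let $f(S)$ be the Frobenius norm of $H_S-H$, which dominates the spectral norm. Since $\|A_i\|_{\mathrm F}\le R$, Lemma 2 gives $\mathbb Ef\le R/\sqrt s$. Since also $\operatorname{tr}(A_iA_j)\ge0$, exchanging one element of $S$ changes $f$ by at most $c=\sqrt2R/s$.

Reveal $S$ one element at a time, and fix the first $k-1$ draws. Transposing two unused indices $i,j$ matches the continuations whose next draw is $i$ with those whose next draw is $j$. Matched sets differ by at most one exchange. So each increment of the Doob martingale of $f$ lies, given the past, in an interval of length $c$.

For a martingale with $s$ such increments, the Azuma–Hoeffding inequality (see McDiarmid, 1989) bounds the probability of an increase larger than $x$ by $\exp(-2x^2/(sc^2))$. Take $x=uR/\sqrt s$. ∎

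### B.3 Proof of Corollary 1

**Step 1. Count the outer samples.** By Theorem 1, $T=\lceil\rho^{-1}\log(\zeta/\epsilon)\rceil$ iterations suffice. The sum of the $|S_t|$ is at most $nT$. It is also at most

$$
T+16\nu^2\rho^{-3}e^{\rho(T+1)}=T+O\big(\zeta\nu^2/(\rho^3\epsilon)\big).
$$

**Step 2. Count the inner samples.** We use the following case of Johnson and Zhang (2013, Theorem 1). Suppose an average of $s$ convex $\beta$-smooth functions is $\lambda$-strongly convex. Run an SVRG epoch with step size $1/(10\beta)$ and $\lceil50\beta/\lambda\rceil$ inner steps, and return a random inner iterate. Then the expected objective gap is at least halved, at cost $O(s+\beta/\lambda)$.

For $P_{t-1}$ take $\beta=R+\mu+\gamma$ and $\lambda=\mu+\gamma$. Then $\beta/\lambda\le1+\sqrt s$, so an epoch and a test of (S2) together cost $O(s)$. By (3) and (10), the expected initial gap is

$$
\tfrac12\mathbb E\|\nabla F(\theta_{t-1})-w_t\|_{M^{-1}}^2\le2\,\mathbb E\Delta(\theta_{t-1})+\mathbb E\|w_t\|_{H^{-1}}^2\le3\zeta e^{-\rho(t-1)}.
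$$

Let $K_t$ be the number of epochs until (S2) first holds. Since $\|\nabla P_{t-1}\|^2\le2\beta(P_{t-1}-\min P_{t-1})$ and $\beta/\mu\le(1+\kappa)/\rho$, Markov's inequality gives

$$
\Pr(K_t>k)\le\frac{6\beta\zeta e^{-\rho(t-1)}}{2^k\varepsilon_t^2}\le\frac{96\zeta(1+\kappa)}{2^k\rho^3}.
$$

Hence $\mathbb EK_t=O(\Lambda)$, and the expected inner cost is $O(s\Lambda T)$. Adding Step 1 proves (4). ∎

### B.4 Proof of Corollary 2

The condition $s\le n$ implies $\mu=O(\gamma_0)$, so $1/\rho=O(\sqrt{n\log(d)/s})$. With the chosen $s$, it also bounds $\log d$ by a power of $n$, so $\Lambda=O(\log n)$. Thus (4) is

$$
O\Big(\sqrt{ns\log d}\,\log^2n+\nu^2\sqrt n\,\big(n\log(d)/s\big)^{3/2}\Big). \tag{11}
$$

Both terms have the order in (5). ∎

## C. Proofs for Section 3.2

### C.1 Proof of Theorem 2

**Step 1. The rate.** Smoothness and strong convexity of $\ell$ give (7) with $M=\bar H$ and with $q$ in place of $\rho$. By Lemma 1, induction and $C\ge1$,

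$$
\Delta(\theta_t)\le(1-q)\Delta(\theta_{t-1})+\varepsilon'_t\le(1-q/2)\,Ce^{-q(t-1)/2}\le Ce^{-qt/2}.
$$

The same line applies to expectations.

**Step 2. The cost.** The arguments of Appendices B.1 and B.3 need only an expected initial gap of at most $\zeta$. They are unchanged if the starting point and the linear terms of the objective are determined by earlier randomness.

Since $Q_{t-1}\ge F$, with equality at $\theta_{t-1}$, the initial gap of the $t$-th model is at most $\Delta(\theta_{t-1})$. Inductively, its expectation is at most $C$. So Corollary 1 applies to each model with $\zeta=C$ and target $\varepsilon_t'\le C/2$.

By Step 1, $T=\lceil(2/q)\log(C/\epsilon)\rceil=O(\xi/q)$ models suffice. For $t\le T$ we have $\log(C/\varepsilon'_t)=O(\xi)$, and $\sum_{t\le T}1/\varepsilon'_t=O(C/(q^2\epsilon))$. Summing (4) proves (6). ∎

### C.2 Proof of Corollary 3

As in Appendix B.4, the bound (6) becomes (11) with $\log^3n$ in place of $\log^2n$. For the chosen $s$, both terms have the claimed order. ∎

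## D. Proofs of the Auxiliary Lemmas

### D.1 Proof of Lemma 1

Let $v=\theta^*-\theta$. The lower bound in (7), taken at $\theta^*$, gives

$$
\min Q\le Q(\theta+\rho v)=F(\theta)+\rho\Big(\langle\nabla F(\theta),v\rangle+\tfrac\rho2\|v\|_M^2\Big)\le F(\theta)-\rho\Delta(\theta).
$$

The upper bound in (7) says that $F(u)\le Q(u)$. Adding these two inequalities proves the stated inequality. The stated equality follows by completing the square. ∎

### D.2 Proof of Lemma 2

For $b=n$ the sum is zero. Otherwise expand the square. Each index belongs to $B$ with probability $b/n$, so the diagonal terms give the stated bound. All pairs $i\ne j$ belong to $B$ with the same probability, and

$$
\sum_{i\ne j}\langle z_i,z_j\rangle=-\sum_i\|z_i\|^2\le0 .
$$

The off-diagonal terms therefore contribute at most zero. ∎
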